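# A Single-Supremum Proof of the Adversarially Robust Margin Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the adversarially robust margin bound of Bietti, Mialon, Chen and Mairal for functions in a reproducing kernel Hilbert space (RKHS). The usual argument proves a bound for a fixed norm and margin, and then takes a union bound over infinitely many scales. We treat all scales at once by writing the ramp loss as a difference of two rectified linear units. The proof (i) involves no discretization, (ii) replaces the contraction principle by a remark on maximizers, and (iii) quotes only the bounded differences inequality, which it uses once. The resulting bound is slightly stronger than the original.

## 1. Introduction

A margin bound compares the test error of a classifier with the fraction of training examples that lack a large margin. Bietti et al. (2019, Proposition 1) showed that for kernel classifiers, such a bound survives $\ell_2$ perturbations of the test examples. Their result holds for all functions and all margins simultaneously. It depends on the kernel only through its values on the sample, and it requires no boundedness or moment assumption.

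The original proof has two layers. The first is the Rademacher margin bound for a fixed ball and a fixed margin, which rests on concentration, symmetrization and contraction. The second applies this bound on a doubly infinite grid of radii and margins, with summable failure probabilities, and rounds each classifier to the grid.

In this paper, we remove the second layer and prove what is needed of the first directly. A ramp loss multiplied by its width is a difference of two rectified linear units (ReLUs), in which the width appears only as a bias. Maximizing over a bias is no harder than maximizing over one more weight, so a single estimate covers every margin.

**Summary of the contributions.**

- We give a complete proof of the robust margin bound in about a page, with no union bound over scales and no appeal to a Rademacher generalization theorem or to the contraction principle.
- The proof halves the adversarial shift of the margin, and its remainder depends on neither the norm nor the margin.

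**Related work.** The two-layer argument goes back to Koltchinskii & Panchenko (2002); see also Boucheron et al. (2005). Its textbook form (Mohri et al., 2018, Chapter 5) is the simplest earlier route to the result that we know. Khim & Loh (2018), Yin et al. (2019) and Awasthi et al. (2020) bound Rademacher complexities of adversarial loss classes instead. Sharper non-adversarial bounds, with longer proofs, are known for bounded data (Larsen & Schalburg, 2025) and for hard-margin support vector machines (Hanneke & Kontorovich, 2026). Closest to our approach is the work of Boedihardjo (2024), who controls all 1-Lipschitz functions of all one-dimensional projections at once, using majorizing measures and a moment assumption.

Several of our ingredients are borrowed. The reduction to a shifted ramp loss is that of Bietti et al. (2019), and symmetrization is classical. Collobert et al. (2006) split the ramp into two hinges for the purpose of optimization. Using concentration to pass from an event of small probability to one of high probability is the idea of the blowing-up lemma (see Marton, 1986). Lemma 2 is a special case of the contraction principle (Ledoux & Talagrand, 1991), which we prove by the basic argument of monotone comparative statics (Topkis, 1978).

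## 2. Margins and Perturbations in an RKHS

This section fixes the setting, which is that of Bietti et al. (2019), and introduces the losses used in the proof.

### 2.1. Relation between adversarial error and margins

Let $K$ be a positive definite kernel on $\mathbb R^d$, with RKHS $\mathcal H$ and kernel mapping $\Phi$, so that $f(x)=\langle f,\Phi(x)\rangle$ for $f\in\mathcal H$. Our only assumption is that $\Phi$ is non-expansive:
$$\|\Phi(x)-\Phi(x')\|_{\mathcal H}\le\|x-x'\|_2 .$$
Let $(x,y),(x_1,y_1),\dots,(x_n,y_n)$ be independent draws from a distribution $\mathcal D$ on $\mathbb R^d\times\{-1,1\}$, and define
$$\mathrm{err}_{\mathcal D}(f,\epsilon)=P\big(\exists\,\|v\|_2\le\epsilon:\ yf(x+v)<0\big),$$
$$L_n^\gamma(f)=\frac1n\sum_{i=1}^n\mathbf 1\{y_if(x_i)<\gamma\},\qquad \bar B=\Big(\frac1n\sum_{i=1}^nK(x_i,x_i)\Big)^{1/2}.$$
We write $z=y\Phi(x)$ and $z_i=y_i\Phi(x_i)$, so that $yf(x)=\langle f,z\rangle$ and $\sum_i\|z_i\|_{\mathcal H}^2=n\bar B^2$. By the Cauchy–Schwarz inequality, $f$ is $\|f\|_{\mathcal H}$-Lipschitz. Hence
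$$\mathrm{err}_{\mathcal D}(f,\epsilon)\le P\big(\langle f,z\rangle<\epsilon\|f\|_{\mathcal H}\big).\tag{1}$$

### 2.2. Ramp losses as differences of ReLUs

Write $a_+=\max\{a,0\}$. The ramp loss with direction $u\in\mathcal H$ and width $\rho>0$ is
$$h_{u,\rho}(z)=\frac{(\epsilon+\rho-\langle u,z\rangle)_+-(\epsilon-\langle u,z\rangle)_+}{\rho}.\tag{2}$$
It satisfies
$$\mathbf 1\{\langle u,z\rangle<\epsilon\}\le h_{u,\rho}(z)\le\mathbf 1\{\langle u,z\rangle<\epsilon+\rho\}.\tag{3}$$

## 3. Theoretical Guarantees

We now state the bound, and then compare its proof with the standard one.

### 3.1. A bound for all norms and margins

The following result is proved in Appendix A.

**Proposition 1 (Robust margin bound).** *Fix $\epsilon\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the sample, every $f\in\mathcal H$ and every $\gamma>0$ satisfy*
$$\mathrm{err}_{\mathcal D}(f,\epsilon)\le L_n^{\gamma+\epsilon\|f\|_{\mathcal H}}(f)+\frac8{\sqrt n}\max\Big\{1,\frac{\|f\|_{\mathcal H}\bar B}{\gamma}\Big\}+\sqrt{\frac{17\log(4/\delta)}{n}}.\tag{4}$$

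Under the same assumptions and with the same quantifiers, Bietti et al. (2019) obtain
$$\mathrm{err}_{\mathcal D}(f,\epsilon)\le L_n^{\gamma+2\epsilon\|f\|_{\mathcal H}}(f)+\tilde O\Big(\frac{\|f\|_{\mathcal H}\bar B}{\gamma\sqrt n}\Big).\tag{5}$$
In their proof, the term hidden by $\tilde O$ is additive and of order $\sqrt{\log(C/\delta)/n}$, where $C=(1+4\log_2^2\|f\|_{\mathcal H})(1+4\log_2^2(1/\gamma))$.

Proposition 1 implies (5). Indeed, $L_n^\gamma(f)$ is non-decreasing in $\gamma$, and the last two terms of (4) sum to at most
$$\frac{8\|f\|_{\mathcal H}\bar B}{\gamma\sqrt n}+11\sqrt{\frac{\log(4/\delta)}n}.$$
Thus $2\epsilon$ may be replaced by $\epsilon$, and $C$ by the constant $4$.

### 3.2. Comparison with the standard argument

Our proof studies one random variable: the largest generalization gap of a ramp loss, after subtracting a penalty proportional to $1/\rho$. The penalty is deterministic, so this supremum concentrates even though it includes arbitrarily narrow ramps. It is therefore enough to show that its symmetrized version is non-positive with probability of order $\delta$. By (2), Markov's inequality for a single ReLU gives this.

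The table compares the two proofs, with the results quoted by the standard one unfolded. Both use (1), (3) and symmetrization.

| Task | Standard proof | This proof |
|---|---|---|
| Covering all norms and margins | Grids, summable weights, infinite union bound, rounding | Identity (2) and Markov's inequality |
| Removing the non-linearity | Contraction principle, by induction over the sample | Monotonicity of one maximizer |
| Confidence level and empirical $\bar B$ | Concentration of the gap and of the Rademacher complexity, at every grid point | One use of concentration, and a quantile of $\bar B$ |

Normalizing $f$ would already reduce the two grids of the original proof to one. The new step is the removal of the remaining grid, which the textbook proof also uses.

## A. Details on the Margin Bound

Section A.1 proves a lemma on ReLUs, and Section A.2 proves Proposition 1. Throughout, $\sigma_1,\dots,\sigma_n$ are independent uniform signs, independent of everything else.

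The only result we quote is the bounded differences inequality (McDiarmid, 1989): *if $W$ is a measurable function of finitely many independent variables, and changing the $j$-th variable changes $W$ by at most $c_j$, then $P(W-\mathbb EW>t)\le\exp(-2t^2/\sum_jc_j^2)$ for all $t>0$.*

### A.1. Removing a ReLU

**Lemma 2.** *For every non-empty compact set $A\subset\mathbb R^n$,*
$$\mathbb E\max_{a\in A}\sum_i\sigma_i(a_i)_+\le\mathbb E\max_{a\in A}\sum_i\sigma_ia_i .$$

*Proof.* Let $a^*=a^*(\sigma)$ be the lexicographically first maximizer on the left. Switching $\sigma_i$ from $-1$ to $+1$ adds $2(a_i)_+$ to the value of each point $a$. A point whose $i$-th coordinate is smaller than that of the current maximizer gains no more than the maximizer does, so it cannot take its place, even through a tie.

Hence $a_i^*$ is non-decreasing in $\sigma_i$, and so is $a_i^*-(a_i^*)_+=\min\{a_i^*,0\}$. Averaging over $\sigma_i$ first gives $\mathbb E[\sigma_i(a_i^*)_+]\le\mathbb E[\sigma_ia_i^*]$. Summing over $i$ proves the lemma. ∎

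### A.2. Proof of Proposition 1

*Proof.* Choose a deterministic number $b>0$ such that
$$P(0<\bar B<b)\le\delta/2\le P(\bar B\le b).\tag{6}$$
The least $b\ge 0$ satisfying the right inequality works if it is positive. Otherwise, any small enough $b>0$ works.

Let $z_1',\dots,z_n'$ be an independent copy of $z_1,\dots,z_n$. With suprema taken over all ramps $h=h_{u,\rho}$ such that $\|u\|_{\mathcal H}\le1$ and $0<\rho\le b$, define
$$G=\sup\Big\{\mathbb Eh(z)-\frac1n\sum_ih(z_i)-\frac{8b}{\rho\sqrt n}\Big\},\qquad R=\sup\Big\{\frac1n\sum_i\sigma_ih(z_i')-\frac{4b}{\rho\sqrt n}\Big\}.$$
These variables are bounded and independent. They are measurable because the expressions in braces are continuous in $(u,\rho)$, and $\mathcal H$ is separable by continuity of $\Phi$.

**One estimate for all widths.** Condition on a copy with $\sum_i\|z_i'\|_{\mathcal H}^2\le nb^2$, and let
$$M(\sigma)=\max_{\|u\|_{\mathcal H}\le1,\ 0\le s\le b}\ \sum_i\sigma_i\big(\epsilon+s-\langle u,z_i'\rangle\big)_+ .$$
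Since $u$ may be restricted to the span of the $z_i'$, the index set can be taken compact and Lemma 2 applies. The term $\epsilon\sum_i\sigma_i$ has mean zero. Bounding first moments by second moments, we get
$$\mathbb E_\sigma M\le b\,\mathbb E_\sigma\Big(\sum_i\sigma_i\Big)_++\mathbb E_\sigma\Big\|\sum_i\sigma_iz_i'\Big\|_{\mathcal H}\le\frac{b\sqrt n}2+b\sqrt n .$$
By (2), every ramp in the supremum satisfies
$$\rho\sum_i\sigma_ih(z_i')\le M(\sigma)+M(-\sigma).$$
The right side is non-negative (take the same $u$ and $s$ in both terms) and has mean at most $3b\sqrt n$. By Markov's inequality, it is at most $4b\sqrt n$ with probability at least $1/4$, and in that case $R\le0$. Removing the conditioning with (6),
$$P(R\le0)\ge\delta/8.\tag{7}$$

**Concentration.** Write $\mathbb Eh(z)$ as the mean of $\frac1n\sum_ih(z_i')$ and move this mean outside the supremum. Then exchange $z_i$ and $z_i'$ whenever $\sigma_i=-1$, which preserves their joint law. This gives
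$$\mathbb EG\le\mathbb E\sup\Big\{\frac1n\sum_i\sigma_i\big(h(z_i')-h(z_i)\big)-\frac{8b}{\rho\sqrt n}\Big\}\le2\,\mathbb ER,$$
where the last step splits the supremum in two, with half of the penalty in each part.

Since $0\le h\le1$, changing one $z_i$ changes $G-2R$ by at most $1/n$, and changing one pair $(z_i',\sigma_i)$ changes it by at most $4/n$. For $t=\sqrt{17\log(4/\delta)/n}$, independence and the bounded differences inequality yield
$$P(G>t)\,P(R\le0)\le P(G-2R>t)\le e^{-2nt^2/17}=\delta^2/16 .$$
By (7), $P(G>t)\le\delta/2$. Together with (6), this shows that with probability at least $1-\delta$, we have $G\le t$ and either $\bar B=0$ or $\bar B\ge b$.

**From ramps to classifiers.** On this event, take any $f\in\mathcal H$ and $\gamma>0$. If $f=0$ or $\bar B=0$, all training margins vanish, so the empirical term in (4) equals $1$ and the bound holds. Otherwise, let $u=f/\|f\|_{\mathcal H}$ and $\rho=\min\{b,\gamma/\|f\|_{\mathcal H}\}$. By (1), (3) and $G\le t$,
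$$\mathrm{err}_{\mathcal D}(f,\epsilon)\le\mathbb Eh_{u,\rho}(z)\le\frac1n\sum_ih_{u,\rho}(z_i)+\frac{8b}{\rho\sqrt n}+t\le L_n^{\gamma+\epsilon\|f\|_{\mathcal H}}(f)+\frac{8b}{\rho\sqrt n}+t .$$
Since $b/\rho=\max\{1,\|f\|_{\mathcal H}\,b/\gamma\}$ and $b\le\bar B$, this proves (4). ∎
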